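# The inverse 1-median problem on a cycle solved by binary search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a cycle with $n+1$ vertices, positive edge lengths and nonnegative vertex weights, each of which may be changed within given bounds at cost 1 per unit. Burkard, Pleschiutschnig and Zhang proved that a cheapest change which turns a given vertex into a 1-median can be found in $O(n^2)$ time. We give a short proof of this theorem. Lowering the weight of a vertex acts like placing weight at the opposite point of the cycle, so the variables form two monotone chains. A binary search eliminates one chain, and two nested searches leave $O(\log^2 n)$ linear programs with two variables and $O(n)$ constraints. One further observation improves the running time to $O(n\log^2 n)$.

**Keywords:** Location problem, 1-median, inverse optimization, binary search

**AMS-classification:** 90B80, 90C27, 90C05

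## 1 Introduction and problem statement

Inverse optimization asks for the cheapest modification of the data of a problem under which a prescribed solution is optimal. Burton and Toint [4] studied this question for shortest paths in 1992, and Heuberger [6] surveys the subsequent development. For the 1-median problem with variable vertex weights, Burkard, Pleschiutschnig and Zhang [2] gave a greedy algorithm on trees. Nguyen [10] treated block graphs with equal edge lengths within each block.

For cycles with uniform cost, Burkard, Pleschiutschnig and Zhang [3] obtained an $O(n^2)$ algorithm. We know of no later simplification or improvement. They show by a case analysis that the columns of the underlying linear program form two monotone chains, and an exchange argument then leads to $n$ concave constraints in two variables. For each constraint they trace the boundary of its feasible region through a grid of boxes, referring to the thesis [11] for the details. The resulting $O(n^2)$ halfplanes are passed to Megiddo's algorithm [8].

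In this paper we prove their theorem without constructing any feasible region. The case analysis is replaced by one triangle inequality. The geometric part is replaced by one binary search, applied twice, which needs no nondegeneracy assumption.

The linear program, its two chains and the affine functions of Section 3 come from [3], and we prove everything we need about them. Filling variables in sorted order is Dantzig's rule for the continuous knapsack problem [5]. Nested searching is a standard tool in fixed dimension, see Megiddo [9] and Toledo [13]. Combining the two solutions at which a binary search ends is familiar from Lagrangian relaxation, see for instance Jain and Vazirani [7]. The only result used without proof is the following one, on which [3] also relies.

**Theorem 1.1** (Megiddo [8]) *A linear program with two variables and $N$ constraints can be solved in $O(N)$ time.*

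Throughout, *solving* a problem includes detecting its infeasibility. Arithmetic operations and comparisons take unit time, and inequalities between vectors are meant componentwise.

Let a cycle with clockwise numbered vertices $v_0,\dots,v_n$ and positive edge lengths be given. We view it as a circle of length $L$ and write $d(u,t)$ for the distance between any two of its points. Vertex $v_j$ has a weight $w_j$ and finite bounds $0\le \underline w_j\le w_j\le\overline w_j$. A vertex $v$ is a *1-median* if it minimizes $\sum_j w_j\,d(v,v_j)$ among all vertices. The *inverse 1-median problem with uniform cost* asks for new weights $\tilde w_j\in[\underline w_j,\overline w_j]$ under which $v_0$ is a 1-median and $\sum_j|\tilde w_j-w_j|$ is minimum.

For a point $u$ of the circle define $a(u)\in\mathbb R^n$ by

$$a_i(u):=d(v_i,u)-d(v_0,u),\qquad i=1,\dots,n.$$

Then $v_0$ is a 1-median for $\tilde w$ if and only if $\sum_j a(v_j)\tilde w_j\ge0$. Splitting $\tilde w_j-w_j=p_j-q_j$ into an increase and a decrease, and putting $b:=-\sum_j a(v_j)w_j$, we obtain the linear program

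$$
\begin{aligned}
\text{minimize}\quad&\sum_{j=0}^n(p_j+q_j)\\
\text{s. t.}\quad&\sum_{j=0}^n a(v_j)(p_j-q_j)\ge b,\\
&0\le p_j\le\overline w_j-w_j,\quad 0\le q_j\le w_j-\underline w_j,\qquad j=0,\dots,n.
\end{aligned}\tag{1}
$$

Section 2 arranges the columns of (1) in two chains, and Section 3 shows how to eliminate a chain. Section 4 completes the proof of the $O(n^2)$ bound. Section 5 lowers the bound to $O(n\log^2n)$, and Section 6 gives an example.

## 2 Monotonicity of the Columns

Let $u'$ denote the point opposite to $u$. We split the circle into the *right half*, which runs clockwise from $v_0$ (included) to $v_0'$ (excluded), and the remaining *left half*.

**Proposition 2.1**

*(a) Every point $u$ satisfies $a(u')=-a(u)$.*

*(b) If $u$ and $t$ lie in the same half and $d(v_0,u)\le d(v_0,t)$, then $a(u)\ge a(t)$.*

**Proof.** Part (a) holds because $d(v,u')=L/2-d(v,u)$ for every point $v$. For (b), subtract the equation $d(v_0,t)=d(v_0,u)+d(u,t)$ from the triangle inequality $d(v_i,t)\le d(v_i,u)+d(u,t)$. ∎

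Place the variable $p_j$ at $v_j$ and the variable $q_j$ at $v_j'$. By (a), a variable placed at $u$ has the column $a(u)$ in (1). Each half contains exactly one of $v_j$ and $v_j'$, and hence $n+1$ variables. Call those of the right half $x_0,\dots,x_n$ and those of the left half $y_0,\dots,y_n$, both in order of increasing distance from $v_0$. Then (1) reads

$$
\begin{aligned}
\text{minimize}\quad&\sum_j x_j+\sum_j y_j\\
\text{s. t.}\quad&Ax+\bar Ay\ge b,\\
&0\le x\le\overline x,\quad 0\le y\le\overline y.
\end{aligned}\tag{2}
$$

By (b), the columns of $A$ and $\bar A$ satisfy

$$a^0\ge a^1\ge\dots\ge a^n\qquad\text{and}\qquad\bar a^0\ge\bar a^1\ge\dots\ge\bar a^n.$$

## 3 Elimination of a Chain of Variables

This section applies to every program of the form (2) with $a^0\ge\dots\ge a^n$. The number of rows is arbitrary, and $\bar A$ may be any matrix with at most $n+1$ columns. We define

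$$\xi_r:=\sum_{j<r}\overline x_j\quad(0\le r\le n+1),\qquad h_r(\xi):=\sum_{j<r}a^j\overline x_j+a^r(\xi-\xi_r)\quad(0\le r\le n).$$

**Lemma 3.1** *Let $0\le r\le n$.*

*(a) If $0\le x\le\overline x$ and $\xi=\sum_jx_j$, then $Ax\le h_r(\xi)$.*

*(b) If $\xi_r\le\xi\le\xi_{r+1}$, then the vector $x(\xi):=(\overline x_0,\dots,\overline x_{r-1},\xi-\xi_r,0,\dots,0)$ lies between $0$ and $\overline x$, has the sum $\xi$, and satisfies $Ax(\xi)=h_r(\xi)$.*

**Proof.** For (a) we have

$$h_r(\xi)-Ax=\sum_{j<r}(a^j-a^r)(\overline x_j-x_j)+\sum_{j>r}(a^r-a^j)x_j\ge0.$$

Part (b) is immediate from the definitions. ∎

For $k=0,\dots,n+1$ let $N(k):=\{k-1,k\}\cap\{0,\dots,n\}$. In the following program the single variable $\xi$ takes the place of the whole vector $x$:

$$
\begin{aligned}
\text{minimize}\quad&\xi+\sum_j y_j\\
\text{s. t.}\quad&h_r(\xi)+\bar Ay\ge b,\qquad r\in N(k),\\
&0\le\xi\le\xi_{n+1},\quad0\le y\le\overline y.
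\end{aligned}\tag{LP($k$)}
$$

**Proposition 3.2** *Program (2) can be solved by solving $O(\log n)$ of the programs* LP($k$) *and performing $O(n)$ further operations.*

**Proof.** By Lemma 3.1(a), a feasible solution $(x,y)$ of (2) yields a feasible solution $(\sum_jx_j,\,y)$ of every LP($k$), with the same cost. So if we meet an infeasible LP($k$), we stop and report that (2) is infeasible. Otherwise each program that we solve returns an optimal solution $(\xi^{(k)},y^{(k)})$, and no feasible solution of (2) is cheaper than it.

Set $\alpha:=0$ and $\beta:=n+1$, and solve LP($\alpha$) and LP($\beta$). The bounds on $\xi$ give

$$\xi^{(\alpha)}\ge\xi_\alpha\qquad\text{and}\qquad\xi^{(\beta)}\le\xi_\beta.\tag{3}$$

As long as $\beta-\alpha>1$, solve LP($k$) for $k:=\lfloor(\alpha+\beta)/2\rfloor$. Set $\alpha:=k$ if $\xi^{(k)}\ge\xi_k$, and $\beta:=k$ otherwise. This preserves (3). After at most $\lceil\log_2(n+1)\rceil$ steps we have $\alpha=r$ and $\beta=r+1$ for some $r$.

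By (3), the segment between $(\xi^{(r)},y^{(r)})$ and $(\xi^{(r+1)},y^{(r+1)})$ contains a point $(\xi,y)$ with $\xi_r\le\xi\le\xi_{r+1}$. Indeed, we take the first endpoint if $\xi^{(r)}\le\xi_{r+1}$, and otherwise the point with $\xi=\xi_{r+1}$.

The constraints $h_r(\xi)+\bar Ay\ge b$ and $0\le y\le\overline y$ belong to both LP($r$) and LP($r+1$), so they hold on the whole segment. By Lemma 3.1(b), $(x(\xi),y)$ is therefore feasible for (2). Its cost is a convex combination of the costs of the two endpoints, and both of these are lower bounds for (2). Hence it is optimal. ∎

## 4 Nested Solution Method

We return to the cycle, where the columns of $\bar A$ decrease as well. Define $\eta_s$ and $\bar h_s(\eta)$ from $\bar A$ and $\overline y$ in the same way as $\xi_r$ and $h_r(\xi)$ were defined from $A$ and $\overline x$.

After its constant terms are moved to the right-hand side, LP($k$) is again of the form (2). The column of $y_j$ consists of one or two copies of $\bar a^j$, so these columns decrease. Thus Proposition 3.2 applies to LP($k$), with $y$ in the role of $x$ and the single variable $\xi$ in the role of $y$. It reduces LP($k$) to $O(\log n)$ of the programs

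$$
\begin{aligned}
\text{minimize}\quad&\xi+\eta\\
\text{s. t.}\quad&h_r(\xi)+\bar h_s(\eta)\ge b,\qquad r\in N(k),\ s\in N(m),\\
&0\le\xi\le\xi_{n+1},\quad0\le\eta\le\eta_{n+1},
\end{aligned}\tag{LP($k,m$)}
$$

where $0\le m\le n+1$. The program LP($k$) itself never has to be written down.

So (2) is solved by $O(\log^2n)$ programs LP($k,m$) and $O(n\log n)$ further operations. Each LP($k,m$) has two variables and at most $4n+4$ constraints. Given its coefficients, it is solved in $O(n)$ time by Theorem 1.1.

It remains to provide the coefficients. We compute the positions of all points $v_j,v_j'$ on the circle and sort them, which takes $O(n\log n)$ time. Any distance is then available in constant time. Hence $A$, $\bar A$, $b$ and all partial sums

$$\xi_r,\qquad\eta_s,\qquad\sum_{j<r}a^j\overline x_j,\qquad\sum_{j<s}\bar a^j\overline y_j\tag{4}$$

can be tabulated in $O(n^2)$ time. From this table any LP($k,m$) is read off in $O(n)$ time. The total time is $O(n^2+n\log^2n)$, and we have proved

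**Theorem 4.1** *On a cycle with $n+1$ vertices, positive edge lengths and nonnegative weights, the inverse 1-median problem with uniform cost can be solved in $O(n^2)$ time.*

Even Theorem 1.1 is more than this proof needs. Solving each LP($k,m$) by the classical $O(N\log N)$ intersection of $N$ halfplanes [12] takes $O(n\log^3n)$ time in total, which is still $O(n^2)$.

## 5 Improvement of the Running Time

Only the table takes quadratic time. It can be avoided by the usual sweep for evaluating the median objective on a cycle, compare Burkard and Krarup [1]. Let $S$ be the set of all points $v_j$ and $v_j'$, sorted along the circle.

**Lemma 5.1** *Given real numbers $\mu_u$, $u\in S$, the vector $\sum_{u\in S}\mu_u\,a(u)$ can be computed in $O(n)$ time.*

**Proof.** Its $i$-th entry is $f(v_i)-f(v_0)$, where $f(t):=\sum_{u\in S}\mu_u\,d(t,u)$. Let $t$ move clockwise. The slope of $d(t,u)$ changes from $-1$ to $1$ at $u$, from $1$ to $-1$ at $u'$, and nowhere else. Thus $f$ is linear between consecutive points of $S$, and at $u\in S$ its slope changes by $2(\mu_u-\mu_{u'})$. We compute $f(v_0)$ and the slope just after $v_0$ directly in $O(n)$ time. One pass around the circle then gives $f$ on all of $S$, in constant time per point. ∎

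The vector $b$, every column of $A$ and $\bar A$, and the two vector sums in (4) all have the form treated in Lemma 5.1. One program LP($k,m$) involves at most nine of these vectors, so it can be set up in $O(n)$ time without the table. This gives

**Theorem 5.2** *Under the assumptions of Theorem 4.1, the problem can be solved in $O(n\log^2n)$ time.*

## 6 An Example

Take three vertices, with edges $v_0v_1$, $v_1v_2$, $v_2v_0$ of lengths $3,3,2$. Let $w=(3,12,15)$, $\underline w=(0,6,3)$ and $\overline w=(6,15,18)$. In order of distance from $v_0$, the right half contains $v_0,v_2',v_1$ and the left half contains $v_1',v_2,v_0'$. Hence $x=(p_0,q_2,p_1)$, $y=(q_1,p_2,q_0)$ and

$$A=\begin{pmatrix}3&-1&-3\\2&2&0\end{pmatrix},\qquad\bar A=\begin{pmatrix}3&1&-3\\0&-2&-2\end{pmatrix},\qquad b=\begin{pmatrix}12\\24\end{pmatrix}.$$

We have $(\xi_0,\dots,\xi_3)=(0,3,15,18)$ and

$$h_0(\xi)=(3\xi,\,2\xi),\qquad h_1(\xi)=(12-\xi,\,2\xi),\qquad h_2(\xi)=(42-3\xi,\,30).$$

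The outer search starts with $\xi^{(0)}=12$ and $\xi^{(3)}=0$. It then solves LP(1) and LP(2), both of which have the optimal solution $\xi=12$, $y=(4,0,0)$. Since $\xi_1\le12<\xi_2$, it ends with $r=1$ and returns $x=(3,9,0)$. The new weights are $(6,8,6)$, at cost 16. All three vertices now have the weighted distance sum 36, so $v_0$ is a 1-median.

## 7 Conclusions

The $O(n^2)$ bound for the inverse 1-median problem on a cycle with uniform cost follows from two facts. Reflecting the weight decreases to opposite points arranges the columns in two monotone chains, and a monotone chain can be eliminated by binary search. Computing the coefficients only when they are needed gives $O(n\log^2n)$ time.

The argument uses the uniform cost, since it measures a whole chain by the sum of its variables. It says nothing about the worst case of the iterative method proposed in [3]. Whether linear time is attainable remains a natural question.
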